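# Minimax Utility of Horizontally and Vertically Merged Multi-Party Synthetic Data with Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the best accuracy of a synthetic table assembled from the differentially private releases of several parties. The original table may be divided by individuals, by attributes, or first by individuals and then by attributes, and each party has its own privacy budget. For every such design we find the minimax $\ell_1$ error, with and without interaction, up to factors that depend only on the number of attributes. In a vertical design, let party $k$ have $m_k$ histogram cells and budget $\epsilon_k$, and call the party with the largest $m_k/\epsilon_k^2$ the lead. The optimal error is that of a trusted curator with the lead's budget, multiplied by $\sqrt{m_k}/\epsilon_k$ for every other party. Two rounds attain it, and further rounds do not help. Its privacy term can be polynomially larger than the bound given by Fisher information, and we prove it by whitening the van Trees identity with the posterior covariance. We also obtain the minimax Wasserstein error for three or more continuous attributes.**

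***Index Terms*—data synthesis, differential privacy, multi-party, horizontally merged, vertically merged, interaction, minimax error**

## I. Introduction

### A. Background and Motivation

Data on one population are often held by several organizations. Hospitals see different patients, while a hospital, an insurer and a laboratory may know different facts about the same patients. If each releases information with differential privacy (DP) [2], an analyst can merge the releases into one synthetic table and reuse it at no further privacy cost.

Su and Liu [1] studied horizontal merging of perturbed histograms, with each party choosing its own budget. They bounded the errors of several analyses and conjectured that merged data eventually carry more information than a party's own raw data. They left open the utility of vertical merging with correlated attributes. Both questions ask how accurate a merged table can be, given who holds what and at which budget. An answer requires a lower bound against all mechanisms, including those that aggregate many records and react to earlier releases.

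### B. Our Approach and Contributions

We divide the individuals into cohorts and the attributes of each cohort among parties. Theorems 1 and 2 assign each cohort an explicit share of the work needed to reach error $\alpha$. Up to constants, that error is attainable exactly when the shares sum to at least one.

The result is simplest for one cohort of $n$ individuals and $g\ge2$ parties. Let $m=\prod_k m_k$ be the number of cells in the full table. Let $*$ and $\circ$ be the parties with the largest and smallest $m_k/\epsilon_k^2$. The minimax errors, truncated at one, have orders

$$\underbrace{\Big(\sqrt{\frac mn}+\frac{m}{n\epsilon_*}\Big)\prod_{k\ne *}\frac{\sqrt{m_k}}{\epsilon_k}}_{\text{any number of rounds}}\qquad\text{and}\qquad\underbrace{\sqrt{\frac mn}\ \prod_{k\ne\circ}\frac{\sqrt{m_k}}{\epsilon_k}}_{\text{one release per party}}. \tag{1}$$

The main difficulty is the term of order $1/n$. Our Fisher information bound misses it by a factor $\sqrt{m/m_*}$. Intuitively, a protocol can concentrate its information on a few randomly chosen directions and leave most of the table unknown. We therefore weight directions by the realized posterior covariance. The weights depend on raw data that we hand to the analyst, and we use the lead's privacy to show that they barely depend on any one record.

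### C. Related Work

The $\ell_1$ rate is known to be $\sqrt{m/n}+m/(n\epsilon)$ for a trusted curator [3], [4] and $m/(\epsilon\sqrt n)$ under local DP [5], [6]. Cai, Chakraborty and Vuursteen [7] found minimax regression rates for horizontal designs with unequal budgets. Our horizontal special case is the analogue of their result for tables. Wasserstein rates for a single curator appear in [8], [9].

For vertical designs, McGregor et al. [10] proved a two-party lower bound for inner products, using the independence of the inputs given the transcript. Kairouz, Oh and Viswanath [11] solved the case of one bit per party. Amorino and Gloter [12] obtained rates for moments and pointwise density estimation when each entry is randomized separately. Closest to our model are the minimax analyses of a scalar correlation by Chakraborty, Auddy and Cai [13] and of linear regression by the same authors [14]. To our knowledge, the minimax error for the whole joint distribution was not known for vertical or mixed designs.

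Our protocols extend two ideas from [13]: multiplying noisy batch sums, and letting one party aggregate another's randomized responses. The lower bounds build on the van Trees inequality [15] and the score attack [16]. Information and martingale bounds for two-party protocols in [17], [18] are precursors of Lemma 3.

## II. Preliminaries

### A. Definitions

Definition 1 (**protocol**). Party $k$ holds data $D_k$. A protocol starts with a public random seed and has finitely many steps. At each step, a party determined by the transcript so far publishes a random message whose law depends on that transcript and its own data. The transcript $\Pi$ includes the seed. The protocol is *one-shot* if each party publishes one message that depends only on its data and the seed.

Definition 2 (**DP with party-specific budgets**). A protocol is private if, for every $k$, every two inputs that differ only in party $k$'s portion of one record, and every event $E$,
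$$\Pr(\Pi\in E)\le e^{\epsilon_k}\Pr{}'(\Pi\in E)+\delta .$$

The density of any partial transcript factors as

$$\prod_k\gamma_k(\Pi,D_k). \tag{2}$$

Hence data sets that are independent a priori remain independent given the transcript. In that case a message changes only the speaker's posterior.

### B. Problem Setting

There are $p$ attributes, and attribute $j$ has $L_j\ge2$ levels. The full table has $m=\prod_jL_j$ cells. The records $X_1,\dots,X_n$ are i.i.d. from an arbitrary distribution $P$ on these cells.

The individuals are partitioned into cohorts $c$ of sizes $n_c$. Each party belongs to one cohort, and the parties of a cohort partition the $p$ attributes. We write $i\in c$ for its individuals and $k\in c$ for its parties. Party $k\in c$ holds the portion $X_{ik}$ of every record $i\in c$, and this portion takes $m_k$ values. Rows are aligned within a cohort. A horizontal design has one party per cohort, and a vertical design has one cohort.

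We assume $0<\epsilon_k\le1$ and $0\le\delta\le n^{-2}$. From $\Pi$ the analyst builds a synthetic table of any size, with empirical distribution $\tilde P$. Define
$$\mathcal R=\inf\ \sup_P\ \mathbb E\|\tilde P-P\|_1,$$
where the infimum is over private protocols and analysts. Define $\mathcal R'$ in the same way for one-shot protocols.

## III. Theoretical Analysis

Constants in $\lesssim$ and $\asymp$ depend only on $p$. The norm $\|\cdot\|$ is Euclidean, and $\mathbf e_x$ is a coordinate vector. Put

$$b_k=\frac{m_k}{\epsilon_k^2},\qquad w_c=\prod_{k\in c}\epsilon_k,\qquad B_c=\frac{\prod_{k\in c}b_k}{\max_{k\in c}b_k},\qquad B_c'=\frac{\prod_{k\in c}b_k}{\min_{k\in c}b_k}.$$

Note that $\prod_{k\in c}b_k=m/w_c^2$. The *lead* of a cohort is a party with the largest $b_k$, written $*$ when the cohort is clear. The shares of cohort $c$ at error $\alpha$ are

$$s_c'(\alpha)=\min\Big\{\Big(\frac{n_c\alpha w_c}{m}\Big)^2,\ \frac{n_c\alpha^2}{mB_c'}\Big\}=\frac{\alpha^2n_cw_c^2}{m^2}\min\big\{n_c,\min_{k\in c}b_k\big\}, \tag{3}$$

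$$s_c(\alpha)=\min\Big\{\Big(\frac{n_c\alpha w_c}{m}\Big)^2,\ \frac{n_c\alpha^2}{mB_c},\ \frac{n_c\alpha\epsilon_*}{m\sqrt{B_c}}\Big\}=\frac{\alpha^2n_cw_c^2}{m^2}\min\Big\{n_c,\ b_*,\ \frac{\sqrt{mm_*}}{\alpha w_c}\Big\}. \tag{4}$$

Let $\alpha'$ and $\alpha^*$ be the unique solutions of $\sum_cs_c'(\alpha')=1$ and $\sum_cs_c(\alpha^*)=1$. Both $s_c'(\alpha)/\alpha$ and $s_c(\alpha)/\alpha$ are nondecreasing in $\alpha$.

### A. One-Shot Merging

Theorem 1 (**minimax error without interaction**). *For every design, $\mathcal R'\asymp\min\{1,\alpha'\}$. The upper bound holds with $\delta=0$.*

*Proof of the upper bound.* It suffices to find a vector $\hat P$ with $\mathbb E\|\hat P-P\|^2\lesssim\alpha'^2/m$. Projection onto the simplex and Cauchy–Schwarz then give $\ell_1$ error $\lesssim\alpha'$, and a large enough table approximates the projection.

Cut cohort $c$ into batches of size $t_c=\lfloor\min\{n_c,\min_{k\in c}b_k\}\rfloor$ and discard the remainder. Independently for each $i$, draw public signs $(\xi_{ik})_{k\in c}$ uniformly subject to $\prod_k\xi_{ik}=1$. For each batch, party $k$ publishes
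$$H_k=\sum_{i\in\text{batch}}\xi_{ik}\mathbf e_{X_{ik}}+\text{i.i.d. Lap}(2/\epsilon_k)\text{ noise}.$$
This is private because each record enters at most one batch.

Expand $\bigotimes_kH_k$. Terms containing noise have mean zero. So do terms involving two different individuals, since a nonempty proper subproduct of an individual's signs has mean zero. Thus $\mathbb E\bigotimes_kH_k=t_cP$.

Suppose the cohort has $r\ge2$ parties. Each party's signs are then independent and uniform. The Kahane–Khintchine inequality [19] states that $(\mathbb E\|\sum_i\xi_iv_i\|^{2r})^{1/r}\le C_r\sum_i\|v_i\|^2$ for such signs. It gives $(\mathbb E\|H_k\|^{2r})^{1/r}\lesssim t_c+b_k\lesssim b_k$. By Hölder's inequality, the total variance of $\bigotimes_kH_k$ is $\lesssim m/w_c^2$. For $r=1$ the same variance bound is immediate.

Average the estimates $t_c^{-1}\bigotimes_kH_k$ over all batches, with weights proportional to $t_c^2w_c^2$. By (3), these weights sum to at least $m^2/(4\alpha'^2)$. The total variance of the average is therefore $\lesssim\alpha'^2/m$.

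*Proof of the lower bound.* We arrange the argument so that it can be reused for Theorem 2. Fix $0<\alpha\le1$.

Let $\mu$ be the uniform law on the first $2\lfloor L_j/2\rfloor$ levels of each attribute. Map levels $2a-1$ and $2a$ of attribute $j$ to $\pm\sqrt{\lfloor L_j/2\rfloor}\,\mathbf e_a$, and map a leftover level to zero. Let $\phi_k\in\mathbb R^{d_k}$ be the tensor product of these maps over party $k$'s attributes. Let $h\in\mathbb R^d$ be their tensor product over all attributes.

In every cohort, $h=\bigotimes_{k\in c}\phi_k$. Under $\mu$, the vector $\phi_k$ has mean zero, identity covariance and norm $\sqrt{d_k}$. Also $d_k\asymp m_k$ and $d\asymp m$.

Put $\sigma=\alpha/(2\sqrt d)$. For $\theta\in[-\sigma,\sigma]^d$, let $P_\theta$ have $\mu$-density
$$f_\theta=1+\langle\theta,h\rangle\in[1/2,3/2].$$
Draw the coordinates of $\theta$ independently with density $\sigma^{-1}\cos^2(\pi\theta_a/(2\sigma))$. This density has Fisher information $\pi^2/\sigma^2$.

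Let $Y$ be a specified part of the raw data, possibly empty. Let $\bar\theta$ and $\Sigma$ be the posterior mean and covariance of $\theta$ given $(\Pi,Y)$. Define the *whitened residual* $F$ and its correlations with the records:

$$F=(I+\Sigma/\sigma^2)^{-1}(\bar\theta-\theta),\qquad T_i=\mathbb E\big\langle F,\ h(X_i)/f_\theta(X_i)\big\rangle . \tag{5}$$

We have $\mathbb E\|F\|^2\le\mathbb E\operatorname{tr}\Sigma\le d\sigma^2=\alpha^2/4$. Since $x/(1+x)^2\le1/4$, the posterior second moment of $F$ is at most $\sigma^2/4$ in every unit direction.

Lemma 1 (**whitened van Trees inequality**). *If $\sum_iT_i\le d/4$, then $\mathbb E\|\tilde P-P_\theta\|_1\ge\alpha/(64\pi^2)$.*

*Proof.* Write $\omega$ for the prior density. For fixed data and transcript, the field $F\,\omega(\theta)\prod_if_\theta(X_i)$ vanishes on the boundary of the cube, so its divergence integrates to zero. Hence
$$\mathbb E\operatorname{tr}(I+\Sigma/\sigma^2)^{-1}=\mathbb E\langle F,\nabla\log\omega\rangle+\sum_iT_i .$$
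The left side is at least $d/2$ by Jensen's inequality. The first term on the right is at most $(\mathbb E\operatorname{tr}\Sigma)^{1/2}\pi\sqrt d/\sigma$. Thus $\mathbb E\operatorname{tr}\Sigma\ge\alpha^2/(64\pi^2)$.

Let $\hat\theta$ be $\int h\,d\tilde P$ clipped to the cube. Since $\|h(x)\|_1\le\sqrt d$,
$$\|\tilde P-P_\theta\|_1\ge\|\hat\theta-\theta\|_1/\sqrt d\ge\|\hat\theta-\theta\|^2/\alpha .$$
Finally, $\mathbb E\|\hat\theta-\theta\|^2\ge\mathbb E\operatorname{tr}\Sigma$. $\square$

Lemma 2 (**posterior of one record**). *Fix all records except $i\in c$, and draw $X_i\sim\mu$. Given $\Pi$, its portions are independent, with $\mu$-densities $\rho_k$. Each $\rho_k$ depends only on $\Pi$ and party $k$'s other records. Put $u_{ik}=\int\phi_k\rho_k\,d\mu$. There are random $\Delta_k\in[0,2]$ with $\mathbb E\Delta_k\le2\delta$ such that*
$$\|\rho_k-1\|_{L^1(\mu)}\le2\epsilon_k+\Delta_k,\qquad\|u_{ik}\|\le2\epsilon_k+\sqrt{d_k}\,\Delta_k .$$
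*For every set $U$ of parties in $c$,*

$$\mathbb E\prod_{k\in U}\|u_{ik}\|^2\lesssim\prod_{k\in U}\epsilon_k^2+\delta\prod_{k\in U}d_k. \tag{6}$$

*Proof.* The structure of the posterior follows from (2). Let $\Delta_k$ be the $L^1$ distance from $\rho_k$ to its truncation to $[e^{-\epsilon_k},e^{\epsilon_k}]$. Condition on the other portions of record $i$. Then $\rho_k(x)$ is the likelihood ratio of $\Pi$ under $X_{ik}=x$ against uniform $X_{ik}$. Privacy bounds both $\mathbb E(\rho_k(x)-e^{\epsilon_k})_+$ and $\mathbb E(e^{-\epsilon_k}-\rho_k(x))_+$ by $\delta$, so $\mathbb E\Delta_k\le2\delta$.

The truncated function is within $2\epsilon_k$ of one. This gives the $L^1$ bound, and Bessel's inequality gives the bound on $u_{ik}$. The numbers $\|u_{ik}\|/\sqrt{d_k}$ lie in $[0,1]$, where a product of squares is 2-Lipschitz in each factor. Replacing each by its minimum with $2\epsilon_k/\sqrt{d_k}$ changes that product by at most $2\sum_k\Delta_k$, which proves (6). $\square$

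We next reduce to uniform records. Let $\mathcal C$ be a set of cohorts with no data in $Y$. Generate each of their records by tossing a fair coin $Z_i$. If $Z_i=1$, draw it from $\mu$ and call it *active*. Otherwise draw it from the density $2f_\theta-1$. Given $\theta$, the data and $\Pi$, the probability of $Z_i=1$ is $1/(2f_\theta(X_i))$. Therefore $T_i=2\mathbb E\langle F,Z_ih(X_i)\rangle$.

Let $\mathcal H$ consist of $\theta$, the coins and all records that are not active. Then $F$ is determined by $(\mathcal H,\Pi)$. Given $\mathcal H$, the active portions are independent and uniform. Put
$$\bar\phi_{ik}=\mathbb E[\phi_k(X_{ik})\mid\mathcal H,\Pi],\qquad S_c=\sum_{i\in c\text{ active}}\ \bigotimes_{k\in c}\bar\phi_{ik}.$$
By (2), $S_c$ is the conditional mean of $\sum_{i\in c}Z_ih(X_i)$. Along partial transcripts it is a martingale that starts at zero and moves only when a party of $c$ speaks. Different $S_c$ are thus orthogonal, and

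$$\sum_{c\in\mathcal C}\sum_{i\in c}T_i\le\alpha\Big(\sum_{c\in\mathcal C}\mathbb E\|S_c\|^2\Big)^{1/2}. \tag{7}$$

Put $q_{ik}=\mathbb E[\|u_{ik}\|^2\mid\mathcal H,\Pi]$, so that $\|\bar\phi_{ik}\|^2\le q_{ik}\le d_k$. By conditional independence, $\mathbb E[\prod_{k\in U}q_{ik}\mid\mathcal H]$ obeys the bound (6). The triangle inequality gives

$$\mathbb E\|S_c\|^2\lesssim n_c^2(w_c^2+m\delta). \tag{8}$$

Let $M_k$ be the Gram matrix of the vectors $\bar\phi_{ik}$ over active $i\in c$. Writing $\odot$ for the entrywise product, we have $\|S_c\|^2=\mathbf 1^T(\bigodot_kM_k)\mathbf 1$. By the Schur product theorem, such an expression is nonnegative on positive semidefinite matrices and increasing in each of them.

Now let the protocol be one-shot. Given $\mathcal H$ and the seed, the $M_k$ are independent, and their means are $\preceq d_kI$ by Jensen's inequality. So for every $k\in c$,
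$$\mathbb E\|S_c\|^2\le d_k\,\mathbb E\sum_{i\text{ active}}\prod_{l\ne k}q_{il}\lesssim n_c(b_kw_c^2+m\delta).$$
With (8), this gives $\mathbb E\|S_c\|^2\lesssim m^2s_c'(\alpha)/\alpha^2+n_c^2m\delta$.

Take $Y$ empty and $\alpha=\kappa\min\{1,\alpha'\}$ with $\kappa\le1$. Then $\sum_cs_c'(\alpha)\le\kappa$, and (7) gives $\sum_iT_i\lesssim m\sqrt\kappa$. For a small enough $\kappa=\kappa(p)$, Lemma 1 applies. $\square$

### B. Interactive Merging

Theorem 2 (**minimax error with arbitrary interaction**). *For every design, $\mathcal R\asymp\min\{1,\alpha^*\}$. The upper bound is attained in two rounds with $\delta=0$.*

*Proof of the upper bound.* Classify cohorts by their partition of the attributes and the block held by their lead. The number of classes is bounded in terms of $p$. Take $\alpha=C\alpha^*$ with $C=C(p)$ so large that some class has $\sum_cs_c(\alpha)\ge8$. We use only that class, and we may assume $\alpha\le1$.

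For each block $l$ other than the lead's, take the discrete cosine basis $\{\chi_{l,a_l}\}$. It is orthonormal under the uniform law on the block's $m_l$ cells and bounded by $\sqrt2$. There are $m/m_*$ products $\chi_a=\prod_l\chi_{l,a_l}$. With $x$ the lead's portion and $y$ the rest, put $P_a(x)=\sum_yP(x,y)\chi_a(y)$. By Parseval's identity, $\|\hat P-P\|^2$ is the average over $a$ of $\|\hat P_a-P_a\|^2$.

Cut cohort $c$ into batches of size
$$t_c=\big\lfloor\min\{n_c,\ b_*,\ \sqrt{mm_*}/(\alpha w_c)\}\big\rfloor\ge1 .$$
Give each batch the load $t_c^2w_c^2$, which is at most $\tau=mm_*/\alpha^2$. By (4), the total load is at least $2\tau m/m_*$. We can therefore assign batches to the indices $a$ in turn so that every index receives load at least $\tau$.

In round one, consider a record $i$ in a batch with index $a$. Each party $l\ne*$ publishes
$$\tilde\chi_{il}\in\{\pm\sqrt2/\tanh(\epsilon_l/2)\}\quad\text{with mean }\chi_{l,a_l}(X_{il}).$$
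This is $\epsilon_l$-DP. The product $\prod_l\tilde\chi_{il}$ has a fixed magnitude $\Lambda\lesssim\epsilon_*/w_c$. In round two, the lead publishes for each batch
$$\sum_{i\in\text{batch}}\mathbf e_{X_{i*}}\prod_{l\ne*}\tilde\chi_{il}+\text{i.i.d. Lap}(2\Lambda/\epsilon_*)\text{ noise}.$$
This is $\epsilon_*$-DP. Its mean is $t_cP_a$, and its total variance is at most $\Lambda^2(t_c+8b_*)\lesssim m_*/w_c^2$. Divide by $t_c$ and average the batches of index $a$ in proportion to their loads. The resulting variance is $\lesssim m_*/\tau=\alpha^2/m$, as required.

This construction works for any choice of leads, provided that $B_c$ in (4) is read as $\prod_{l\ne*}b_l$.

*Proof of the lower bound.* Keep the family and notation of Theorem 1, with $\alpha=\kappa\min\{1,\alpha^*\}$. Then $\sum_cs_c(\alpha)\le\kappa$.

Call a cohort *lead-limited* if the third term attains the minimum in (4). Comparing it with the second term shows that such a cohort satisfies

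$$\epsilon_*\sqrt{B_c}\le\alpha\le1. \tag{9}$$

Let $Y$ be all raw data of the non-lead parties in lead-limited cohorts. Let $\mathcal C$ be the set of remaining cohorts. We treat these first.

Lemma 3 (**information under interaction**). *For every protocol and every $c\in\mathcal C$, $\ \mathbb E\|S_c\|^2\lesssim n_c(b_*w_c^2+m\delta)$.*

*Proof.* Condition on $\mathcal H$ and compute posteriors along partial transcripts. Let $A_k$ be the posterior mean of the Gram matrix of the vectors $\phi_k(X_{ik})$, over active $i\in c$. It is a martingale with diagonal entries $d_k$. Define
$$V_k=A_k-M_k\succeq0,\qquad R_k=4d_k^2(V_k+d_kI)^{-1},\qquad N_k=A_k-3d_kI+R_k .$$
Then $0\preceq R_k\preceq4d_kI$, and initially $N_k=0$. Moreover,

$$z^TR_kz=\sup_v\big\{4d_kv^Tz-v^T(A_k+d_kI)v+v^TM_kv\big\}. \tag{10}$$

This formula has three consequences.

- Each $v^TM_kv$ is the squared norm of a martingale. Hence $R_k$ and $N_k$ are submartingales in the semidefinite order.
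- Taking $v=z$ gives $N_k\succeq M_k\succeq0$.
- Conditioning on party $k$'s records other than $i$ gives $v^TV_kv\ge v_i^2(d_k-q_{ik})$. Hence $R_k(i,i)\le4d_k^2/(2d_k-q_{ik})$, and so $N_k(i,i)\le2q_{ik}$.

Put
$$\Phi=\mathbf 1^T\Big(\bigodot_{k\in c}N_k\Big)\mathbf 1,\qquad\Psi_k=\mathbf 1^T\Big(R_k\odot\bigodot_{l\ne k}N_l\Big)\mathbf 1 .$$
When party $k$ speaks, only its matrices change. The difference $\Psi_k-\Phi$ depends on them only through $R_k-N_k=3d_kI-A_k$, so its expected increment is zero. Every other $\Psi_l$ has a nonnegative expected increment by the Schur product theorem.

Thus $\sum_k\Psi_k-\Phi$ is a submartingale with a nonnegative initial value. At the end of the protocol,
$$\mathbb E\|S_c\|^2\le\mathbb E\Phi\le\sum_k\mathbb E\Psi_k\le\sum_k4d_k\sum_i\mathbb E\prod_{l\ne k}2q_{il}.$$
Now apply (6). $\square$

Lemma 3 and (8) give $\mathbb E\|S_c\|^2\lesssim m^2s_c(\alpha)/\alpha^2+n_c^2m\delta$ for $c\in\mathcal C$. By (7),

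$$\sum_{c\in\mathcal C}\sum_{i\in c}T_i\lesssim m\sqrt\kappa. \tag{11}$$

For the lead-limited cohorts we need the whitened residual to be stable under small changes of the posterior.

Lemma 4 (**stability of whitening**). *Let $\nu_0,\nu_1$ be laws on $[-\sigma,\sigma]^d$, with whitened residuals $F_0,F_1$ formed from their means and covariances as in (5). Suppose $r=d\nu_1/d\nu_0$ lies in $[1/3,3]$ and $|r-1|\le\eta+\Gamma(\theta)$, where $\eta,\Gamma\ge0$. Put $\zeta=\eta+4d\int\Gamma\,d\nu_0$. For every unit vector $v$,*
$$\|\langle v,F_1-F_0\rangle\|_{L^2(\nu_0)}\le7\sigma\min\{1,\zeta\}.$$

*Proof.* Rescale to $\sigma=1$ and put $G_j=I+\Sigma_j$. We have
$$\bar\theta_1-\bar\theta_0=\int(r-1)(\theta-\bar\theta_0)\,d\nu_0,$$
$$G_1-G_0=\int(r-1)(\theta-\bar\theta_0)^{\otimes2}\,d\nu_0-(\bar\theta_1-\bar\theta_0)^{\otimes2}.$$
Since $\|\theta-\bar\theta_0\|\le2\sqrt d$ and $|r-1|\le2$, every $z$ satisfies
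$$|\langle z,\bar\theta_1-\bar\theta_0\rangle|\le\min\{\zeta,2\}(z^TG_0z)^{1/2},\qquad|z^T(G_1-G_0)z|\le3\zeta\,z^TG_0z .$$
Thus $G_0-G_1=G_0^{1/2}EG_0^{1/2}$ with $\|E\|_{\rm op}\le3\zeta$.

Take $z=G_1^{-1}v$. Since $r\ge1/3$, we have $G_0\preceq3G_1$, so $z^TG_0z\le3$. Now
$$\langle v,F_1-F_0\rangle=\langle z,\bar\theta_1-\bar\theta_0\rangle+\big\langle EG_0^{1/2}z,\ G_0^{-1/2}(\bar\theta_0-\theta)\big\rangle .$$
The last vector has mean zero and covariance $\preceq I$ under $\nu_0$. The $L^2(\nu_0)$ norm is therefore at most $4\sqrt3\,\zeta\le7\zeta$. It is also at most $(\sqrt3+1)/2$, because $r\le3$ and $\int\langle v,F_j\rangle^2d\nu_j\le1/4$. $\square$

Lemma 5 (**contribution of a lead-limited record**). *If $i$ belongs to a lead-limited cohort $c$, then*
$$T_i\lesssim\alpha\big(\epsilon_*/\sqrt{B_c}+m/n\big).$$

*Proof.* Write $X_i=(x,y)$, where $x$ is the lead's portion. Put $\phi_-=\bigotimes_{l\ne*}\phi_l$, $u_-=\bigotimes_{l\ne*}u_{il}$ and $d_-=d/d_*$. Let $O$ consist of $\Pi$ and all of $Y$ except $y$.

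Let $\mathbb E_0$ refer to the experiment in which $X_i$ is drawn from $\mu$ and everything else is generated as before. The true law has density $f_\theta(X_i)$ with respect to this one. Hence $T_i=\mathbb E_0\langle F,h(X_i)\rangle$, where $F$ is still formed from the true posterior.

By Lemma 2, the densities $\rho_l$ for $l\ne*$ are functions of $O$. So under $\mathbb E_0$, given $O$, the variable $y$ is independent of $(\theta,x)$, and $\phi_-(y)$ has mean $u_-$.

Let $\nu_0$ be the law of $\theta$ given $O$ in this experiment. Let $\hat\rho$, $\hat u$ and $\hat\Delta$ be the conditional means of $\rho_*$, $u_{i*}$ and $\Delta_*$ given $(\theta,O)$. Put $\bar\Delta=\int\hat\Delta\,d\nu_0$. Then

$$T_i=\mathbb E_0\langle F,\hat u\otimes\phi_-(y)\rangle,\qquad\|\hat u\|_{L^2(\nu_0)}\le2\epsilon_*+(2d\bar\Delta)^{1/2},\qquad\mathbb E_0\bar\Delta\le2\delta. \tag{12}$$

The true posterior of $\theta$ given $(O,y)$ is proportional to $(1+\lambda_y)\nu_0$, where
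$$\lambda_y(\theta)=\int(f_\theta(x,y)-1)\,\hat\rho(x)\,d\mu(x).$$
We have $|\lambda_y|\le1/2$. Since $\phi_*$ has mean zero, we may replace $\hat\rho$ by $\hat\rho-1$ in the integral. This gives $|\lambda_y|\le\epsilon_*+\hat\Delta/2$. Lemma 4 therefore applies with $F_1=F$, $\eta=4\epsilon_*$ and $\Gamma=\hat\Delta+\bar\Delta$.

Suppose a vector $W(\theta)$ has $L^2(\nu_0)$ norm at most $\beta$ in every unit direction. For any fixed $z\in\mathbb R^{d_-}$, Cauchy–Schwarz over the $d_*$ coordinates of $\hat u$ gives

$$\Big|\int\langle W,\hat u\otimes z\rangle\,d\nu_0\Big|\le\beta\sqrt{d_*}\,\|z\|\,\|\hat u\|_{L^2(\nu_0)}. \tag{13}$$

Split $F=F_0+(F-F_0)$, with $F_0$ formed from $\nu_0$. The first part does not involve $y$, so we average over $y$ and use (13) with $z=u_-$. For the second part we fix $y$ and use (13) with $z=\phi_-(y)$ and Lemma 4. Together with (12), this gives
$$T_i\lesssim\sigma\sqrt d\ \mathbb E_0\Big[\Big(\frac{\|u_-\|}{\sqrt{d_-}}+\min\{1,\epsilon_*+d\bar\Delta\}\Big)\Big(\epsilon_*+(d\bar\Delta)^{1/2}\Big)\Big].$$
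The first factor inside the expectation is at most 2. By (6), $\mathbb E_0\|u_-\|/\sqrt{d_-}\lesssim B_c^{-1/2}+\sqrt\delta$. Hence
$$T_i\lesssim\alpha\big(\epsilon_*B_c^{-1/2}+\epsilon_*^2+d\sqrt\delta\big).$$
By (9), the second term is at most the first. Also $\sqrt\delta\le1/n$. $\square$

Summing Lemma 5 over the lead-limited cohorts gives a total $\lesssim m\sum_cs_c(\alpha)+\alpha m\lesssim\kappa m$. With (11), we get $\sum_iT_i\lesssim m\sqrt\kappa$. For a small enough $\kappa=\kappa(p)$, Lemma 1 completes the proof of Theorem 2. $\square$

Corollary 1 (**vertical merging**). *For one cohort with $g\ge2$ parties, $\mathcal R$ and $\mathcal R'$ have the orders in (1), truncated at one.*

*Proof.* Here $\alpha^*$ is the largest of $m/(nw)$, $\sqrt{mB/n}$ and $m\sqrt B/(n\epsilon_*)$. The third is $\sqrt{m/m_*}$ times the first. Similarly, $\alpha'$ is the larger of $m/(nw)$ and $\sqrt{mB'/n}$. Since $1/w\le(\prod_kb_k)^{1/2}\le B'$, the latter dominates whenever it is at most one. $\square$

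Corollary 2 (**horizontal merging**). *With one party per cohort,*
$$\mathcal R\asymp\mathcal R'\asymp\min\{1,\sqrt{m/n_{\rm eff}}\},\qquad n_{\rm eff}=\sum_k\min\{n_k,\ n_k^2\epsilon_k^2/m\}.$$

*Proof.* Here $B_c=B_c'=1$, and the third term of (4) is the square root of the first. So $\min\{1,s_c\}=\min\{1,s_c'\}$, and $\alpha^*=\alpha'=\sqrt{m/n_{\rm eff}}$. $\square$

These formulas have several consequences for data sharing.

- A party with $n_k$ complete raw records has minimax error of order $\min\{1,\sqrt{m/n_k}\}$ on its own. For $n_k\ge m$, optimal horizontal merging matches this order exactly when $n_{\rm eff}\gtrsim n_k$. This is a minimax form of the conjecture in [1].
- In a vertical design with equal $m_k$, the party with the smallest budget should speak last. Its budget then enters only the term of order $1/n$. Without interaction, it is the largest budget that drops out.
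- Divide the individuals of a vertical design equally among $G$ cohorts with the same attribute blocks and budgets. Then (4) gives
$$\alpha^*\asymp\sqrt B\Big(\sqrt{\frac mn}+\frac m{n\epsilon_*}\max\Big\{1,\sqrt{\frac{Gm_*}{m}}\Big\}\Big).$$
Once records are split vertically, a further horizontal split into as many as $m/m_*$ cohorts costs only a constant factor.

### C. Continuous Attributes

Now let $P$ be any distribution on $[0,1]^p$, and measure error by the Wasserstein distance $W_1$. Let $\alpha(L)$ denote $\alpha^*$, or $\alpha'$ in the one-shot case, for the table with $L$ levels per attribute. Let $L^*$ be the smallest $L\in\{2,4,8,\dots\}$ with $\alpha(L)\ge1$.

Theorem 3 (**minimax Wasserstein error**). *For $p\ge3$ and every design, with or without interaction, the minimax value of $\mathbb EW_1(\tilde P,P)$ is of order $1/L^*$.*

*Proof.* For the lower bound, support $P$ on the cell centers of the grid of side $1/L^*$. Moving the synthetic points to their nearest centers at most doubles $W_1$. Between laws on these centers, $W_1\ge\|\cdot\|_1/(2L^*)$. By Theorem 1 or 2, the minimax $\ell_1$ error on this grid is $\gtrsim1$.

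For the upper bound we may assume $L=L^*/2\ge2$, so that $\alpha(L)<1$. For $\ell=2,4,\dots,L$, let $P_\ell$ be the vector of cell probabilities at side $1/\ell$. The dyadic transport bound [20, Prop. 1] states that
$$W_1(P,Q)\lesssim L^{-1}+\sum_\ell\ell^{-1}\|P_\ell-Q_\ell\|_1 .$$

Estimate each $P_\ell$ with budgets $\beta_\ell\epsilon_k$, where $\beta_\ell\asymp(\ell/L)^{1/(4p)}$ and $\sum_\ell\beta_\ell\le1$. Keep the leads chosen at resolution $L$. The combined protocol is private by composition.

At resolution $\ell$ and error $\beta_\ell^{-p}(\ell/L)^{p/2}$, each term of (3) or (4) is at least its value at resolution $L$, error one and the full budgets. Our protocols therefore give $\mathbb E\|\hat P_\ell-P_\ell\|_1\lesssim(\ell/L)^{p/2-1/4}$.

Choose a law $Q$ on the finest grid that minimizes $\sum_\ell\ell^{-1}\|\hat P_\ell-Q_\ell\|_1$. By the triangle inequality,
$$\mathbb EW_1(P,Q)\lesssim L^{-1}\Big(1+\sum_\ell(\ell/L)^{p/2-5/4}\Big)\lesssim L^{-1}.$$
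A large enough table approximates $Q$. $\square$

## IV. Examples

Table I evaluates the theorems for a common budget $\epsilon$. In the vertical rows there are $g\ge2$ parties, and party $k$ holds $p_k$ attributes. All errors are truncated at one.

| design | $\ell_1$ error | $W_1$ error ($p\ge3$, $\epsilon$ fixed) |
|---|---|---|
| trusted curator | $\sqrt{m/n}+m/(n\epsilon)$ | $n^{-1/p}$ |
| horizontal, $g$ equal parties | $\sqrt{m/n}+m\sqrt g/(n\epsilon)$ | $(n/\sqrt g)^{-1/p}$ |
| vertical, interactive | $m/(\epsilon^{g-1}\sqrt{n\max_km_k})$ | $n^{-1/(2p-\max_kp_k)}$ |
| vertical, one-shot | $m/(\epsilon^{g-1}\sqrt{n\min_km_k})$ | $n^{-1/(2p-\min_kp_k)}$ |
| one complete record per party | $m/(\epsilon\sqrt n)$ | $n^{-1/(2p)}$ |

TABLE I: MINIMAX ERRORS FOR COMMON DESIGNS

For three parties holding one, two and three continuous attributes, the Wasserstein error is of order $n^{-1/9}$ with interaction and $n^{-1/11}$ without it. A trusted curator attains $n^{-1/6}$, and local DP attains $n^{-1/12}$.

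Unequal budgets bring out the lead-limited regime. Suppose one party holds a sensitive bit with budget $\epsilon\le M^{-1/2}$, and another holds an $M$-level attribute with budget one. For small $\alpha$, the number of records needed for $\ell_1$ error $\alpha$ is of order
$$\frac{M^2}{\alpha^2}+\frac{M^{3/2}}{\alpha\epsilon}\quad\text{with interaction},\qquad\frac{M}{\alpha^2\epsilon^2}\quad\text{without it}.$$
At $\epsilon=1/M$ and fixed $\alpha$, these are $M^{5/2}$ and $M^3$. A trusted curator with budget $\epsilon$ needs order $M^2$ records. The information bounds (8) and Lemma 3 alone also give only $M^2$, so the separation from the curator comes entirely from Lemma 5.

## V. Summary and Discussion

We have determined the minimax error of merged private synthetic data for every cohort design and all budgets at most one, with and without interaction. Contributions add across cohorts, while the penalties of the parties within a cohort multiply. A second round can improve the rate polynomially. Neither further rounds nor allowing $0<\delta\le n^{-2}$ improves it.

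The lower bounds concern information-theoretic privacy of a public transcript, so they do not apply to cryptographic aggregation. The upper bounds let the analyst process the releases, rather than only concatenate synthetic records. We have not optimized the dependence of the constants on $p$. The results do not cover budgets above one, parties that belong to several cohorts, or Wasserstein error for $p\le2$.
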